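\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Tight Round Complexity of Delay Sensitive Hierarchical Federated Learning under Adaptive Sync Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the delay sensitive hierarchical federated learning (HFL) algorithm of Ali and Arafa, each group of clients trains until a {\it sync time} $S$ expires, and then reports its model change divided by its number of local iterations. For $L$-smooth non-convex losses, its stated guarantee is a squared gradient norm of $\mathcal{O}(U^{-1/2})$ after $U$ global rounds. The extent to which tuning can improve this is determined, for learning rates at most $1/L$ and groups of comparable sizes and speeds. The worst-case number of rounds needed to bring the gradient norm of a global model below $\epsilon$ is $\Theta(\epsilon^{-10/3})$ for i.i.d. data, and $\Theta(\epsilon^{-7/2})$ for data with bounded dissimilarity. Equivalently, the best rates are $U^{-3/5}$ and $U^{-4/7}$.

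The main result is the lower bound. A single high-dimensional problem with additive noise is constructed on which, with high probability, {\it all} schedules of sync times and such learning rates are slow simultaneously, even schedules that know the loss and the future samples. The numbers of iterations and rounds need only have some finite cap, which affects the dimension but not the bound. The optimal wall-clock time of the algorithm is also found up to constants, and an explicit fixed sync time attains it.
\end{abstract}

\section{Introduction}

Hierarchical federated learning (HFL) places local parameter servers (LPSs) between the clients and a global parameter server (GPS), so that most averaging takes place over fast links. Ali and Arafa \cite{ali} proposed a version for networks with random delays. Each LPS iterates with its clients until a common {\it sync time} $S$ has elapsed. Groups then finish with different iteration counts, so each LPS divides its model change by its own count, and the GPS adds a weighted average of the results to the global model.

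For smooth non-convex losses, \cite{ali} bounds the average squared gradient norm over $U$ global rounds by $\mathcal{O}(U^{-1/2})$. The variance term of that bound does not decrease with $S$, and the authors note that the best $S$ cannot be read off from it. Their experiments favor an intermediate $S$, and they propose letting $S$ grow during training.

\noindent\textbf{Challenges and Related Work.} Dividing by the count comes from FedNova \cite{fednova}, where the server then multiplies by an effective number of steps. In \cite{ali} this multiplier is one. A longer round therefore reduces the variance of the global step, but does not lengthen the step, and it lets the local models drift further. Upper bounds for this trade-off follow from the analysis in \cite{fednova}. The difficulty is to show that the trade-off cannot be avoided. For instance, a schedule could alternate aggressive rounds that make progress with cautious rounds that remove the accumulated error.

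The lower bounds that we know do not exclude this. Bounds for arbitrary algorithms \cite{arjevani,tyurin} cannot give more than order $\epsilon^{-2}$ rounds for gradient norm $\epsilon$ when rounds may be long, since minibatch stochastic gradient descent (SGD) achieves that. The bounds for local SGD in \cite{woodworth,glasgow,patel} concern the objective value of convex losses, with fixed learning rates and counts. Fradin, Richt\'arik and Tyurin \cite{fradin} study local SGD in wall-clock time and point out the absence of a non-convex counterpart. Tovmasyan et al. \cite{tovmasyan} recently obtained a tight non-convex bound for a variant of SCAFFOLD with a prescribed constant learning rate. Closest in spirit is the $\Omega(\epsilon^{-4})$ bound of Drori and Shamir \cite{drori} for a single SGD sequence. It allows step sizes that depend on norms and inner products of past iterates and gradients, but the loss is built for the given rule, and there are no local iterations.

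\noindent\textbf{Contributions.} We address the following question:
\begin{center}
{\it How fast can delay sensitive HFL be if its sync times and learning rates\\ are chosen as well as possible, round by round?}
\end{center}
Our results concern $L$-smooth losses, noisy gradients of bounded variance, and learning rates at most $1/L$.
\begin{itemize}
\item We construct one problem on which all schedules are slow simultaneously, under an arbitrarily large cap on the numbers of iterations and rounds (Theorem~\ref{thm:lower}). This result needs no assumption on the delays.
\item For groups of comparable sizes and speeds, we show that the bound is attained. The global model needs $\Theta(\epsilon^{-10/3})$ rounds for i.i.d. data and $\Theta(\epsilon^{-7/2})$ rounds for dissimilar data (Corollaries~\ref{cor:main} and \ref{cor:exp}). For small $\epsilon$, we also find the dependence on the noise, the dissimilarity, the delays and the numbers of clients and groups.
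\item In the same setting, we give an order-optimal sync time and its speedup over $S=0$, and we determine when a group with i.i.d. data is better off training alone (Corollary~\ref{cor:design}). A variable sync time gains at most a constant factor in the worst case.
\end{itemize}
The use of noise along unused coordinate axes is borrowed from \cite{drori}, and the observation that centered noise causes harmful local drift is due to \cite{woodworth,glasgow}. Our upper bound is a routine variant of \cite[Theorem~1]{fednova}, included to prove tightness. The new ingredients are the loss function and a potential argument that holds along each sample path.

\noindent\textbf{Notation and Organization.} Norms are Euclidean. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants that depend only on the parameter $\rho$ of Assumption~4.

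Section~\ref{sec:model} describes the algorithm and the schedules allowed. Section~\ref{sec:main} states the bounds, Section~\ref{sec:design} applies them to the choice of $S$, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{System Model}\label{sec:model}

There are $N$ clients in $M$ groups $\mathcal{N}_1,\dots,\mathcal{N}_M$. Let $p_i=|\mathcal{N}_i|/N$ and $\bar p=\max_i p_i$. Client $k$ of group $i$ has loss $F_{i,k}$. The group and global losses are
\begin{align}
f_i=\frac{1}{|\mathcal{N}_i|}\sum_{k\in\mathcal{N}_i}F_{i,k},\qquad f=\sum_{i=1}^M p_if_i .
\end{align}
In global round $u$, LPS $i$ starts from the global model, $x_i^{u,0}=x^u$, and iterates
\begin{align}\label{eq:local}
x_i^{u,l+1}=x_i^{u,l}-\frac{\alpha_i^u}{|\mathcal{N}_i|}\sum_{k\in\mathcal{N}_i}\tilde g_{i,k}\big(x_i^{u,l}\big),
\end{align}
where $\tilde g_{i,k}$ is a stochastic gradient. One sample is attached to each triple of client, round and local iteration.

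The $l$th local iteration takes a random time $\tau_{i,l}^u$, and these times are i.i.d. over $l$ and $u$. With sync time $S^u$, the group performs
\begin{align}
t_i^u=\min\Big\{n\ge1:\ \sum_{l=1}^n\tau_{i,l}^u\ge S^u\Big\}
\end{align}
iterations. The GPS waits for all groups, and then spends a time $\tau_g^u$ to form and broadcast
\begin{align}\label{eq:global}
x^{u+1}=x^u+\sum_{i=1}^M p_i\,\frac{\gamma_i^u}{t_i^u}\big(x_i^{u,t_i^u}-x^u\big).
\end{align}
The algorithm of \cite{ali} has $S^u=S$, $\alpha_i^u=\alpha$ and $\gamma_i^u=1$. We include the {\it gains} $\gamma_i^u$ to cover the multiplier of \cite{fednova} as well.

Fix $\gamma\ge1$. A run is {\it admissible} if, for all $i$ and $u$,
\begin{align}\label{eq:adm}
0<\alpha_i^u\le\frac1L,\qquad 0<\gamma_i^u\le\gamma,\qquad \gamma_i^u\alpha_i^u\le\frac1L .
\end{align}
The case $\gamma=1$ covers every positive learning rate analyzed in \cite{ali}. Within this range, it also covers the group-specific rates and variable sync times suggested there.

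A {\it policy} is any rule for choosing the sync times, rates and gains of an admissible run. It may use the losses and all past and future samples and delays. We require only that its sync times be bounded by some number that does not depend on the problem. A model $x$ is {\it $\epsilon$-stationary} if $\|\nabla f(x)\|<\epsilon$.

\section{Main Results}\label{sec:main}

We consider all problems, in any finite dimension, that satisfy the first three assumptions below. The fourth describes the network, and is used only in Theorem~\ref{thm:upper} and the corollaries.

\noindent\textbf{Assumption 1.} ({\it Smoothness}). Each $\nabla F_{i,k}$ is $L$-Lipschitz, and $f(x^1)-\inf f\le\Delta$.

\noindent\textbf{Assumption 2.} ({\it Stochastic Gradients}). We have $\E\tilde g_{i,k}(x)=\nabla F_{i,k}(x)$ and $\E\|\tilde g_{i,k}(x)-\nabla F_{i,k}(x)\|^2\le\sigma^2$. The samples are mutually independent, and independent of the delays.

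\noindent\textbf{Assumption 3.} ({\it Dissimilarity}). We have $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$. The i.i.d. case is $\zeta=0$.

\noindent\textbf{Assumption 4.} ({\it Comparable Groups}). There are $c>0$, $c_g\ge0$ and $\rho\ge1$ such that $\tau_{i,l}^u\ge c$ and $\tau_g^u\ge c_g$ almost surely, and
\begin{align}
\E\max_i(\tau_{i,l}^u)^2\le\rho^2c^2,\qquad \E\tau_g^u\le\rho c_g,\qquad M\bar p\le\rho .
\end{align}
For example, take equal groups and the shifted exponential delays of \cite{ali}, with means of order $c$ and $c_g$. Then Assumption~4 holds with $\rho=\mathcal{O}(\log 2M)$.

Our bounds are expressed through
\begin{align}\label{eq:params}
R=\frac{L\Delta}{\epsilon^2},\qquad B=\frac{\sigma^2}{N\epsilon^2},\qquad
t_\star=\min\Big\{(\gamma^2\bar pB)^{1/3},\ \Big(\frac{\gamma B\epsilon}{\zeta}\Big)^{1/2}\Big\},
\end{align}
where the second entry is $+\infty$ if $\zeta=0$. Here $R$ is the order of the number of steps of exact gradient descent, and $B$ is the number of samples per client needed to estimate a gradient to accuracy $\epsilon$. The number $t_\star$ will be the best iteration count. The progress that a group can make with $t$ local iterations will be bounded in terms of
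\begin{align}\label{eq:P}
P(t)=\min\Big\{1,\frac{W(t)}{B}\Big\},\qquad W(t)=1+\min\Big\{\hat t,\ \sqrt{t_\star^3/\hat t}\Big\},\qquad \hat t=\min\{t,B\}.
\end{align}
Note that $W(t)\le1+\min\{t,t_\star\}$. Except in Theorem~\ref{thm:upper}, we assume
\begin{align}\label{eq:standing}
\sigma>0,\qquad R\ge2\cdot10^5,\qquad\text{and either }\ \zeta=0\ \text{ or }\ \big(\zeta\ge36\epsilon\text{ and }\bar p\le\tfrac23\big).
\end{align}
The conditions involving $\epsilon$ hold once it is small. We have not optimized the constants.

\noindent\textbf{The Hard Problem.} Let $J=\lfloor R/900\rfloor$. Define four continuously differentiable functions of one variable:
\begin{itemize}
\item $\psi(0)=0$, and $\psi'$ equals $-1$ up to $8J$, rises linearly to $0$ at $8J+1$, and then stays $0$.
\item $w=0$ outside $[0,8J]$. Inside, $w$ has period $8$, $w(0)=0$, and $w'$ is the piecewise linear function through $(0,0)$, $(1,1)$, $(3,1)$, $(5,-1)$, $(7,-1)$, $(8,0)$.
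\item $\varphi(r)=0$ for $r\le1$, $\varphi(r)=3(r-1)^2-2(r-1)^3$ on $[1,2]$, and $\varphi(r)=1$ for $r\ge2$.
\item $h(0)=0$ and $h'(r)=\min\{r,1\}$ for $r\ge0$.
\end{itemize}
For $(y,v,z)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^m$, put $r=\|(v,z)\|$, $\omega=1/\max\{1,r\}$, and
\begin{align}\label{eq:H}
H(y,v,z)=\psi(y)+\varphi(r)\,w(y)+h(r).
\end{align}
We call the intervals $[8j+1,8j+3]$, $j=0,1,\dots$, {\it gates}. The following facts are checked in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:H}
The function $H$ has the following properties.
\begin{itemize}
\item[(a)] $\nabla H$ is $23$-Lipschitz, $\|\nabla H\|\le6$, and $H(0)-\inf H\le9J$.
\item[(b)] $\|\nabla H\|\ge1$ whenever $y\le8J$.
\item[(c)] $-2\le\partial_yH\le0$. If $y$ is in a gate, then $|\partial_yH|\le\mathbf{1}\{r<2\}\le2\omega$.
\item[(d)] $\nabla_{(v,z)}H=\lambda\,(v,z)$ for a scalar $\lambda\in[0,6\omega]$ that depends on the point.
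\end{itemize}
\end{lemma}

If $\zeta>0$, choose $s_1,\dots,s_M$ with $\sum_ip_is_i=0$ and $\frac13\le|s_i|\le1$ (see Appendix~\ref{app:pre}). If $\zeta=0$, let $s_i=0$. Write models as $x=\ell\cdot(y,v,z)$ with $\ell=100\epsilon/L$, and start from $x^1=0$. Each client of group $i$ draws $\xi$ uniformly from the $2m$ signed coordinate vectors of $\mathbb{R}^m$, and has the sample loss
\begin{align}\label{eq:sample}
\ell\,\big[\epsilon H(y,v,z)+\zeta s_iv+\sigma\langle\xi,z\rangle\big].
\end{align}
Its stochastic gradient is $\epsilon\nabla H+(0,\zeta s_i,\sigma\xi)$, and $\nabla f=\epsilon\nabla H$. By Lemma~\ref{lem:H}(a), the gradients are $0.23L$-Lipschitz and the initial gap is at most $9J\ell\epsilon\le\Delta$. Hence Assumptions~1--3 hold. The bounded gradient assumption of \cite{ali} holds too, with $G=\sigma+\zeta+6\epsilon$.

Given an integer cap $K\ge1$ and $\delta\in(0,1)$, take $m=\lceil N^2K^4/\delta\rceil$. Let $\mathcal{E}$ be the event that the $NK^2$ samples of the first $K$ iterations of the first $K$ rounds lie on distinct axes. A union bound over pairs gives $\Pr(\mathcal{E})\ge1-\delta$. Everything that follows about this problem is deterministic on $\mathcal{E}$.

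Let $\Gamma(y)$ be the length of $[0,y]\cap\bigcup_{j\ge0}[8j+\frac32,8j+2]$, and define the potential
\begin{align}
\Phi^u=\Gamma(y^u)-\min\{\|z^u\|^2,17\}.
\end{align}
The next lemma is the core of the paper, and is proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:pot}
There is an absolute constant $C$ such that, on $\mathcal{E}$, every admissible run with counts at most $K$ satisfies, for all $u\le K$, all $i$ and all $l\le t_i^u$,
\begin{align}
\Phi^{u+1}-\Phi^u&\le C\sum_{j=1}^Mp_jP(t_j^u),\label{eq:pot}\\
y_i^{u,l}-y^u&\le11+\frac{Cl}{1+B/p_i}.\label{eq:lps}
\end{align}
\end{lemma}

\begin{remark}
The model must cross $J$ gates, and a gate is open only while $r<2$. Noise and dissimilarity push each LPS out of this region. Its later iterations then make no progress in the gate, but still count in the divisor $t_i^u$. A larger learning rate gains more from the early iterations, but leaves noise in the global model, which closes the gate for later rounds. Because $h'$ is bounded, removing this noise obeys the same speed limit as crossing the gate. This is why alternating between aggressive and cautious rounds does not help.
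\end{remark}

We now state the two bounds, with proofs in Appendices~\ref{app:lower} and \ref{app:upper}.

\begin{theorem}[\textbf{Lower Bound for All Schedules}]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Assume \eqref{eq:standing}, fix any $K$ and $\delta$, and consider the problem \eqref{eq:sample}. With probability at least $1-\delta$, the following holds simultaneously for all $U<K$ and all admissible runs with counts at most $K$. If
\begin{align}\label{eq:budget}
\sum_{u=1}^U\sum_{i=1}^Mp_iP(t_i^u)\le c_0R,
\end{align}
then $\|\nabla f\|\ge\epsilon$ on the convex hull of the global models $x^1,\dots,x^{U+1}$ and of those LPS models $x_i^{u,l}$ with $u\le U+1$ and $l\le c_0R(1+B/p_i)$.
\end{theorem}

\begin{remark}
The counts in Theorem~\ref{thm:lower} are arbitrary, so it covers every delay distribution and every stopping rule. It also covers returning the best global model or any average of global models. For a bounded sync time and a positive minimum delay, $W$ is bounded and the theorem requires order $\epsilon^{-4}$ rounds. In that regime, the exponent in \cite[Corollary~1]{ali} is sharp.
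\end{remark}

\begin{theorem}[\textbf{Upper Bound for a Fixed Sync Time}]\label{thm:upper}
Let Assumptions~1--4 hold. Use the sync time $S=ct$ for an integer $t\ge1$, the constant gain $\gamma$, and a constant rate $\alpha>0$ with $\gamma\alpha L\le\frac12$ and $\alpha L(t-1)\le\frac18$. Then
\begin{align}\label{eq:upper}
\frac1U\sum_{u=1}^U\E\|\nabla f(x^u)\|^2\le\frac{4\Delta}{\gamma\alpha U}+\frac{8\rho\gamma\alpha L\sigma^2}{Nt}+8\alpha^2L^2\Big(\frac{M(t-1)\sigma^2}{N}+(t-1)^2\zeta^2\Big).
\end{align}
\end{theorem}

Let $U_\epsilon$ be the least number of rounds within which some policy produces an $\epsilon$-stationary global model, with probability at least $\frac12$, on every problem satisfying Assumptions~1--3. Define $T_\epsilon$ in the same way for elapsed wall-clock time. The two theorems determine both quantities (all corollaries are proved in Appendix~\ref{app:cor}).

\begin{corollary}[\textit{Round and Time Complexity}]\label{cor:main}
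Under \eqref{eq:standing} and Assumption~4,
\begin{align}\label{eq:complexity}
U_\epsilon\asymp R\Big(1+\frac{B}{1+t_\star}\Big),\qquad
T_\epsilon\asymp R\Big[c\,(1+B)+c_g\Big(1+\frac{B}{1+t_\star}\Big)\Big].
\end{align}
Both orders are attained with a constant rate and gain. The first is attained by $S=c\lfloor1+t_\star\rfloor$, and the second by
\begin{align}\label{eq:Sstar}
S_\star=c\,\big\lfloor1+\min\{t_\star,\ c_g/c\}\big\rfloor .
\end{align}
The lower bounds have absolute constants, and the upper bounds lose at most a factor of order $\rho^2$.
\end{corollary}

\begin{corollary}[\textit{Best Speed of Convergence}]\label{cor:exp}
In the setting of Corollary~\ref{cor:main}, let $\gamma=1$ and let $\epsilon\to0$ with the other parameters fixed. Then
\begin{align}
U_\epsilon\asymp\frac{L\Delta\,M^{1/3}(\sigma^2/N)^{2/3}}{\epsilon^{10/3}}\quad\text{if }\zeta=0,\qquad
U_\epsilon\asymp\frac{L\Delta\,(\zeta\sigma^2/N)^{1/2}}{\epsilon^{7/2}}\quad\text{if }\zeta>0 .
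\end{align}
As $U\to\infty$, the smallest worst-case value of $\frac1U\sum_{u\le U}\E\|\nabla f(x^u)\|^2$ over all policies is $\Theta(U^{-3/5})$ and $\Theta(U^{-4/7})$, respectively. These orders are attained by sync times of order $U^{1/5}$ and $U^{1/7}$.
\end{corollary}

\begin{remark}
These exponents concern rounds. They govern the wall-clock time when global communication is the bottleneck, that is, when $c_g\ge c(1+t_\star)$. For fixed delays and $\epsilon\to0$, the sampling term $cRB$ in \eqref{eq:complexity} eventually dominates.
\end{remark}

\section{Choosing the Sync Time}\label{sec:design}

The experiments of \cite{ali} compare three modes of operation: one local iteration per round ($S=0$), an intermediate $S$, and isolated groups. Our bounds give the worst-case counterpart of this comparison.

\begin{corollary}[\textit{Comparison of the Three Modes}]\label{cor:design}
In the setting of Corollary~\ref{cor:main}, let $\gamma=1$.
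\begin{itemize}
\item[(a)] Let $T_\epsilon^0$ be defined like $T_\epsilon$, but for policies that always use $S=0$. Then
\begin{align}
T_\epsilon^0/T_\epsilon\asymp1+\min\{t_\star,\ c_g/c\}.
\end{align}
\item[(b)] Let $\zeta=0$, and let $T_\epsilon'$ be defined like $T_\epsilon$, but accepting an $\epsilon$-stationary model at an LPS as well. Then
\begin{align}
T_\epsilon'\asymp\min\big\{T_\epsilon,\ cR(1+MB)\big\}.
\end{align}
The second value is attained by the largest group training alone.
\end{itemize}
\end{corollary}

\subsection{Local versus Global Iterations}
By part (a), extra local iterations give a large speedup exactly when both $c_g/c$ and $t_\star$ are large. For i.i.d. data, the latter means $\epsilon^2\ll\sigma^2/(MN)$. Thus $S=0$ is order-optimal for coarse accuracy, and a positive $S$ wins for fine accuracy if the global link is slow. This agrees qualitatively with the crossing of the accuracy curves reported in \cite{ali}. By part (b), for i.i.d. data and $B\ge1$, isolation becomes order-optimal once $c_g/c$ reaches order $M(1+t_\star)$.

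\subsection{Long and Variable Sync Times}
For $\gamma=1$ we have $t_\star^3\le B$, and so
\begin{align}
W(t)\le2+\min\Big\{t,\sqrt{t_\star^3/t}\Big\}\qquad\text{for all }t\ge1 .
\end{align}
When $t_\star$ is large, using only counts far below $t_\star$ or far above it therefore increases the number of rounds. In particular, if all counts exceed $t_\star^3$, the global model needs order $RB$ rounds, as it does with $S=0$. An overly long sync time is harmful even when local computation is free.

Corollary~\ref{cor:main} also shows that, for a given target accuracy, varying $S$ gains at most a constant factor over \eqref{eq:Sstar} in the worst case. Gains on particular problems, such as those observed in \cite{ali}, remain possible.

\subsection{Effect of the Gain}
Minibatch SGD needs only order $R$ rounds. By \eqref{eq:complexity}, for large $B$, admissible runs match this if and only if $\gamma$ is at least of order $B\max\{\sqrt M,\zeta/\epsilon\}$. With i.i.d. data and about $B$ local iterations, the GPS must therefore scale the average model change by a factor $\gamma/B$ of order at least $\sqrt M$. That such a factor suffices is known \cite{scaffold,fradin}. Theorem~\ref{thm:lower} shows that it is necessary within the range \eqref{eq:adm}.

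\section{Conclusion}\label{sec:conc}
The worst-case round and time complexities of delay sensitive HFL have been determined for comparable groups and learning rates at most $1/L$. Tuning improves the rate $U^{-1/2}$ to $U^{-3/5}$ for i.i.d. data and to $U^{-4/7}$ for dissimilar data, and adaptive schedules cannot improve these exponents.

The lower bound is specific to the updates \eqref{eq:local} and \eqref{eq:global}, and uses a non-convex loss in high dimension. It does not cover momentum, control variates or convex losses. It remains valid when the groups have very different speeds, but we have not shown that it is tight in that case.

\appendices

\section{Preliminaries}\label{app:pre}
The proofs use three elementary facts.
\begin{itemize}
\item If $b_j\in[0,1]$, then $\prod_j(1-b_j)\ge1-\sum_jb_j$.
\item We have $\sum_{j=1}^nj^{-1/2}\le2\sqrt n$ and $\sum_{j=1}^nj^{-3/4}\le4n^{1/4}$.
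\item If $\bar p\le\frac23$, some set of groups has total weight $q\in[\frac13,\frac23]$. Indeed, take the largest group if $\bar p\ge\frac13$, and otherwise add groups until the total reaches $\frac13$. Setting $s_i=1-q$ on this set and $s_i=-q$ elsewhere gives the numbers used in \eqref{eq:sample}.
\end{itemize}

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}
We have $0\le w\le3$ and $|w'|\le1$, and $w'$ is $1$-Lipschitz. Also $0\le\varphi\le1$ and $0\le\varphi'\le\frac32$. Off the spheres $r=1$ and $r=2$, the Hessian of $(v,z)\mapsto\varphi(r)$ has eigenvalues $\varphi''(r)\in[-6,6]$ and $\varphi'(r)/r\in[0,\frac32]$, so its gradient is $6$-Lipschitz. By the product rule, the gradient of $\varphi(r)w(y)$ has Lipschitz constant at most $3\cdot6+2\cdot\frac32+1=22$. The gradient of $\psi(y)+h(r)$ is $1$-Lipschitz. Moreover, $H(0)=0$ and $H\ge\psi\ge-8J-\frac12$.

The two partial derivatives are
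\begin{align}
\partial_yH=\psi'(y)+\varphi(r)w'(y),\qquad \partial_rH=\varphi'(r)w(y)+\min\{r,1\}.
\end{align}
The first lies in $[-2,0]$, since $\psi'=-1$ wherever $w'\ne0$. It equals $\varphi(r)-1$ in the gates with $j<J$, and $0$ in the others. This gives (c). The second equals $r$ for $r\le1$, and lies in $[1,5.5]$ for $r>1$. This gives (d), and also $\|\nabla H\|^2\le2^2+5.5^2<36$, which completes (a).

For (b), let $y\le8J$. If $r\le1$ then $\partial_yH=-1$, and otherwise $\partial_rH\ge1$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
We work on $\mathcal{E}$. Steps 1--4 concern one group in one round, so we drop the indices $i$ and $u$ from $p_i$, $s_i$, $t_i^u$ and the iterates. Put
\begin{align}
\eta=\frac{\alpha_i^uL}{100},\qquad\theta=\gamma_i^u\eta,\qquad Z=\frac\zeta\epsilon,\qquad V=\frac Bp .
\end{align}
Admissibility gives $\eta\le\frac1{100}$, $\theta\le\frac1{100}$ and $\theta\le\gamma\eta$. By Lemma~\ref{lem:H}(d), the iteration \eqref{eq:local} reads
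\begin{align}\label{eq:dyn}
y_{l+1}=y_l-\eta\,\partial_yH,\qquad v_{l+1}=(1-\eta\lambda_l)v_l-\eta Zs,\qquad z_{l+1}=(1-\eta\lambda_l)z_l-\eta\bar\xi_l .
\end{align}
Here $0\le\lambda_l\le6\omega_l$, and $\bar\xi_l$ is $\sigma/\epsilon$ times the average of the group's $pN$ samples. On $\mathcal{E}$, the vectors $\bar\xi_l$ are orthogonal and $\|\bar\xi_l\|^2=V$. They are also orthogonal to $z_0$, which lies in the span of the samples of earlier rounds.

Define
\begin{align}
\nu=\sum_{l=0}^{t-1}\omega_l\le t,\qquad a=\frac{\theta\nu}{t}\le\frac1{100}.
\end{align}
The number $a$ will bound both the group's contribution to progress in a gate and its contribution to shrinking $z^u$. Unrolling \eqref{eq:dyn} gives $z_t=\pi z_0+e$, where $e$ is a combination of the $\bar\xi_l$ and
\begin{align}\label{eq:pi}
\pi=\prod_{l<t}(1-\eta\lambda_l)\ge1-6\eta\nu,\qquad\|e\|^2\ge\pi^2\eta^2tV .
\end{align}
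The noise passed to the GPS is measured by
\begin{align}\label{eq:Q}
Q=\frac{p\,(\gamma_i^u)^2\|e\|^2}{t^2}\ge\frac{\pi^2\theta^2B}{t}.
\end{align}
Call the local run {\it short} if $\eta\nu\le\frac1{12}$, and {\it long} otherwise. Call it {\it noisy} if it is short and $Q\ge240a$.

\noindent\textbf{Step 1: Movement in $y$.} By Lemma~\ref{lem:H}(c), $y_l$ is nondecreasing, with steps of at most $\frac1{50}$. In particular, all models have $y\ge0$. A step that overlaps an interval $[8j+2,8j+3]$ starts in a gate, so its length is at most $2\eta\omega_l$. Hence $[y_0,y_t]$ contains at most $2\eta\nu$ of these unit intervals. It also contains at least $(y_t-y_0-9)/8$ of them. Therefore
\begin{align}\label{eq:move1}
y_t-y_0\le9+16\eta\nu .
\end{align}
Now suppose $y_0\in[8j+1,8j+2]$. If $y_t\le8j+3$, every step starts in the gate, and $y_t-y_0\le2\eta\nu$. Otherwise one of the unit intervals is crossed, so $2\eta\nu\ge1$ and we use \eqref{eq:move1}. In both cases,
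\begin{align}\label{eq:move2}
y_t-y_0\le34\eta\nu\qquad\text{if }y_0\in[8j+1,8j+2].
\end{align}

\noindent\textbf{Step 2: Effect of noise.} Consider a block $I=\{l_0,\dots,l_0+n-1\}$ of iterations with $\eta\sum_{l\in I}\omega_l\le\frac1{12}$. Any product of the factors $1-\eta\lambda_l$ over a subset of $I$ is at least $\frac12$. For $1\le j<n$, the vector $z_{l_0+j}$ therefore contains each of $\bar\xi_{l_0},\dots,\bar\xi_{l_0+j-1}$ with a coefficient of magnitude at least $\eta/2$. By orthogonality, $\|z_{l_0+j}\|\ge\eta\sqrt{jV}/2$. Summing the resulting bounds on $\omega_{l_0+j}$ gives
\begin{align}\label{eq:block}
\sum_{l\in I}\omega_l\le1+\frac4\eta\sqrt{\frac nV}.
\end{align}
For a short run, this applies to the whole run.

For a long run, cut the iterations into consecutive blocks, closing each block as soon as its sum of $\eta\omega_l$ reaches $\frac1{15}$. Such a sum is at most $\frac1{15}+\frac1{100}<\frac1{12}$. If $q$ blocks are closed, then $q\ge1$ and $\eta\nu\le(q+1)/12\le q/6$. By \eqref{eq:block}, the length $n$ of a closed block satisfies $4\sqrt{n/V}\ge\frac1{15}-\frac1{100}\ge\frac1{20}$, so $n\ge V/6400$. Thus $t\ge qV/6400$, and
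\begin{align}\label{eq:long}
t\ge\frac V{6400}\quad\text{and}\quad\eta\nu\le\frac{1100\,t}V\qquad\text{for a long run.}
\end{align}
Every run therefore has $\eta\nu\le\min\{t/100,\ \frac1{12}+1100t/V\}$. Insert this in \eqref{eq:move1}, using the first entry if $V\le1$ and the second otherwise. Applying the result to the run stopped after $l$ iterations proves \eqref{eq:lps}.

\noindent\textbf{Step 3: Effect of dissimilarity.} Suppose $\zeta>0$, so that $Z\ge36$ and $|s|\ge\frac13$. Since $|\lambda_lv_l|\le6\le Z/6$, the sequence $v_l$ is monotone, with steps of magnitude at least $\eta Z/6$. On each side of zero, number its terms $j=0,1,\dots$ by increasing magnitude. The $j$th has magnitude at least $j\eta Z/6$. Using $\omega_l\le\min\{1,|v_l|^{-3/4}\}$, we get
\begin{align}\label{eq:tilt}
\nu\le2+8\,t^{1/4}\Big(\frac6{\eta Z}\Big)^{3/4}.
\end{align}

\noindent\textbf{Step 4: A run that is not noisy has $a\lesssim P(t)$.} Let $t_\sigma=(\gamma^2\bar pB)^{1/3}$ and $t_\zeta=(\gamma B/Z)^{1/2}$, so that $t_\star=\min\{t_\sigma,t_\zeta\}$. Since $a\le1$, it suffices to show
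\begin{align}\label{eq:three}
Ba\lesssim\hat t,\qquad Ba\lesssim1+\sqrt{t_\sigma^3/\hat t},\qquad Ba\lesssim1+\sqrt{t_\zeta^3/\hat t}.
\end{align}
The last bound is needed only when $\zeta>0$.

{\it Long runs.} By \eqref{eq:long}, $t\gtrsim V\ge B$. Hence $Ba\le B\lesssim\hat t$. Next, \eqref{eq:long} gives $a\le\gamma\eta\nu/t\lesssim\gamma/V$, so
\begin{align}
Ba\lesssim\gamma p\le\gamma\sqrt{\bar p}=\sqrt{t_\sigma^3/B}.
\end{align}
Finally, \eqref{eq:tilt} and $\theta\le\theta^{3/4}\le(\gamma\eta)^{3/4}$ give $a\lesssim1/t+(\gamma/(Zt))^{3/4}$. As $t\gtrsim B$,
\begin{align}
Ba\lesssim1+B^{1/4}(\gamma/Z)^{3/4}=1+\sqrt{t_\zeta^3/B}.
\end{align}
Since $\hat t\le B$, this proves \eqref{eq:three}.

{\it Short runs with $Q<240a$.} Put $b=B\theta$, so that $Ba=b\nu/t\le b$ and $1/\eta\le\gamma B/b$. Here $\pi\ge\frac12$, so \eqref{eq:Q} gives $\theta^2B/(4t)<240\theta\nu/t$. That is,
\begin{align}\label{eq:b}
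b<960\,\nu\le960\,t .
\end{align}
Together with $Ba\le B$, this proves the first bound in \eqref{eq:three}. If $\nu\le4$, then $Ba\lesssim1$, and the other two bounds follow.

If $\nu>4$, the additive constants in \eqref{eq:block} and \eqref{eq:tilt} can be absorbed into the left sides, which gives
\begin{align}
\nu\lesssim\frac1\eta\sqrt{\frac{tp}B}\le\frac{\sqrt{t\,t_\sigma^3}}b,\qquad
\nu\lesssim\frac{t^{1/4}}{(\eta Z)^{3/4}}\le\frac{t^{1/4}\,t_\zeta^{3/2}}{b^{3/4}} .
\end{align}
Multiply both by $b/t$. The first becomes $Ba\lesssim\sqrt{t_\sigma^3/t}$. The second becomes $Ba\lesssim(b/t)^{1/4}\sqrt{t_\zeta^3/t}$, and $b/t\lesssim1$ by \eqref{eq:b}. Since $\hat t\le t$, this proves \eqref{eq:three}.

\noindent\textbf{Step 5: Aggregation.} Restore the group index. Let $A_1$ be the sum of $p_ia_i$ over the noisy groups, let $A_0$ be the same sum over the other groups, and let $A=A_0+A_1\le\frac1{100}$. Step~4 gives $A_0\lesssim\sum_ip_iP(t_i^u)$. It remains to prove $\Phi^{u+1}-\Phi^u\le238A_0$.

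First consider $y$. By \eqref{eq:global} and Lemma~\ref{lem:H}(c), $0\le y^{u+1}-y^u\le2\sum_ip_i\theta_i\le\frac1{50}$. So $\Gamma$ can increase only if $y^u\in[8j+1,8j+2]$ for some $j$. In that case, \eqref{eq:move2} shows that group $i$ contributes at most $34p_ia_i$ to $y^{u+1}-y^u$. If in addition $\|z^u\|\ge4$, a short run has $\|z_l\|\ge\|z^u\|/2\ge2$ throughout, by orthogonality. It then does not move in $y$, by Lemma~\ref{lem:H}(c). Noisy runs are short, so
\begin{align}\label{eq:Gamma}
\Gamma(y^{u+1})-\Gamma(y^u)\le34A_0+34A_1\mathbf{1}\{\|z^u\|<4\}.
\end{align}

Next consider $z$. By \eqref{eq:global} and \eqref{eq:pi},
\begin{align}
z^{u+1}=\mu z^u+\sum_i\frac{p_i\gamma_i^u}{t_i^u}\,e_i,\qquad \mu=1-\sum_i\frac{p_i\gamma_i^u}{t_i^u}(1-\pi_i)\ge1-6A>0 .
\end{align}
The vectors $z^u,e_1,\dots,e_M$ are orthogonal. With $X^u=\min\{\|z^u\|^2,17\}$, we obtain
\begin{align}
\|z^{u+1}\|^2=\mu^2\|z^u\|^2+\sum_ip_iQ_i\ge(1-12A)X^u+240A_1\ge X^u-204A_0+36A_1 .
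\end{align}
If $\|z^u\|<4$, the last expression is at most $17$. In every case, $X^u-204A_0\le17$. Taking the minimum with $17$ therefore yields
\begin{align}\label{eq:X}
X^{u+1}-X^u\ge-204A_0+36A_1\mathbf{1}\{\|z^u\|<4\}.
\end{align}
Subtracting \eqref{eq:X} from \eqref{eq:Gamma} gives $\Phi^{u+1}-\Phi^u\le238A_0$, which proves \eqref{eq:pot}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We work on $\mathcal{E}$, which does not depend on the run. By \eqref{eq:standing}, $J\ge222$ and $R\le1800J$. Take $c_0=1/(14400C)$, with $C$ from Lemma~\ref{lem:pot}, so that $Cc_0R\le J/8$.

Since $\Phi^1=0$, summing \eqref{eq:pot} and using \eqref{eq:budget} gives $\Gamma(y^u)\le17+J/8$ for all $u\le U+1$. Also $\Gamma(y)\ge y/16-\frac12$ for $y\ge0$. Hence
\begin{align}
y^u\le280+2J\le4J .
\end{align}
For the LPS models in the statement, \eqref{eq:lps} gives $y_i^{u,l}\le4J+11+J/8\le8J$. All the models in question thus lie in the half-space $\{y\le8J\}$, and so does their convex hull. There $\|\nabla f\|=\epsilon\|\nabla H\|\ge\epsilon$, by Lemma~\ref{lem:H}(b). \hfill$\blacksquare$

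\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Since $\tau_{i,l}^u\ge c$, we have $t_i^u\le t$. Since the first $t_i^u$ delays sum to at least $ct$,
\begin{align}
\frac1{t_i^u}\le\frac1{ct}\max_{n\le t}\frac1n\sum_{l=1}^n\tau_{i,l}^u .
\end{align}
Averages of i.i.d. variables form a reverse martingale. By Doob's $L^2$ inequality, the maximum has expectation at most $2(\E(\tau_{i,1}^u)^2)^{1/2}\le2\rho c$. Thus
\begin{align}\label{eq:inv}
\E[1/t_i^u]\le2\rho/t .
\end{align}

Fix a round, drop the index $u$, and condition on $x=x^u$ and on the counts $t_i$. Let $g=\nabla f(x)$. Write $x^{u+1}=x-\gamma\alpha(g+\beta+\chi)$, where
\begin{align}
\beta=\sum_i\frac{p_i}{t_i}\sum_{l<t_i}\big(\nabla f_i(x_i^l)-\nabla f_i(x)\big)
\end{align}
and $\chi$ is the same weighted sum of the groups' gradient errors. These errors are centered and uncorrelated by Assumption~2. Hence $\E\chi=0$ and $\E\|\chi\|^2\le\frac{\sigma^2}N\sum_ip_i/t_i$. Smoothness gives
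\begin{align}
\E f(x^{u+1})&\le f(x)-\gamma\alpha\,\E\langle g,g+\beta\rangle+L\gamma^2\alpha^2\big(\E\|g+\beta\|^2+\E\|\chi\|^2\big)\nonumber\\
&\le f(x)-\frac{\gamma\alpha}2\|g\|^2+\frac{\gamma\alpha}2\E\|\beta\|^2+L\gamma^2\alpha^2\E\|\chi\|^2 .\label{eq:descent}
\end{align}
The second line uses $2\langle g,g+\beta\rangle=\|g\|^2+\|g+\beta\|^2-\|\beta\|^2$ and $\gamma\alpha L\le\frac12$.

Let $D_i=\max_{l<t_i}(\E\|x_i^l-x\|^2)^{1/2}$. By \eqref{eq:local} and Minkowski's inequality,
\begin{align}
D_i\le\alpha(t-1)\big(\|g\|+\zeta+LD_i\big)+\alpha\sigma\sqrt{(t-1)/|\mathcal{N}_i|}.
\end{align}
Now use $\alpha L(t-1)\le\frac18$ and $\sum_ip_i|\mathcal{N}_i|^{-1/2}\le\sqrt{M/N}$ to get
\begin{align}
(\E\|\beta\|^2)^{1/2}\le L\sum_ip_iD_i\le\frac{\|g\|}7+\frac87\alpha L\Big((t-1)\zeta+\sigma\sqrt{M(t-1)/N}\Big).
\end{align}
Squaring gives
\begin{align}
\E\|\beta\|^2\le\frac12\|g\|^2+4\alpha^2L^2\Big((t-1)^2\zeta^2+\frac{M(t-1)\sigma^2}N\Big).
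\end{align}
Insert this in \eqref{eq:descent}, take full expectations using \eqref{eq:inv}, sum over $u\le U$, and divide by $\gamma\alpha U/4$. The result is \eqref{eq:upper}. \hfill$\blacksquare$

\section{Proofs of the Corollaries}\label{app:cor}

\noindent\textbf{Corollary~\ref{cor:main}, lower bounds.} Fix a policy with sync times at most $S_{\max}$, and a budget of $U$ rounds or of time $T$. Choose $K$ larger than $1+S_{\max}/c$, and larger than $U$ or $T/c$, respectively. Apply Theorem~\ref{thm:lower} with $\delta=\frac14$. If the policy succeeds with probability at least $\frac12$, then some successful run violates \eqref{eq:budget} within the budget.

From \eqref{eq:P},
\begin{align}\label{eq:Pbounds}
P(t)\le\min\Big\{1,\frac{1+t_\star}B\Big\},\qquad P(t)\le\frac{3t}{1+B}.
\end{align}
By the first bound, that run has $\gtrsim R(1+B/(1+t_\star))$ rounds. By the second, it has $\sum_u\sum_ip_it_i^u\gtrsim R(1+B)$. Round $u$ lasts at least $c\sum_ip_it_i^u+c_g$, and both lower bounds follow.

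\noindent\textbf{Corollary~\ref{cor:main}, upper bounds.} Take any integer $1\le t\le1+t_\star$. Set $S=ct$ and
\begin{align}
\gamma\alpha L=\kappa\min\{1,t/B\},\qquad\kappa=\frac1{100\rho},\qquad U=\big\lceil3200\rho R\max\{1,B/t\}\big\rceil .
\end{align}
This run is admissible. The first two terms of \eqref{eq:upper} are at most $0.125\epsilon^2$ and $0.08\epsilon^2$. The third vanishes if $t=1$.

If $t\ge2$, then $t-1\le t_\star$ and $t\le2t_\star$. We have $(\alpha L)^2\le\kappa^2t/(\gamma^2B)$, so $(\alpha L(t-1))^2\le2\kappa^2\bar p\le\frac1{64}$, and Theorem~\ref{thm:upper} applies. Using $\alpha L\le2\kappa t_\star/(\gamma B)$ and \eqref{eq:params}, the third term is at most
\begin{align}
32\kappa^2\Big(\frac{Mt_\star^3\epsilon^2}{\gamma^2B}+\frac{t_\star^4\zeta^2}{\gamma^2B^2}\Big)\le32\kappa^2(M\bar p+1)\epsilon^2\le0.01\epsilon^2 .
\end{align}
The right side of \eqref{eq:upper} is therefore below $\epsilon^2/4$. By Markov's inequality, one of $x^1,\dots,x^U$ is $\epsilon$-stationary with probability at least $\frac34$. Taking $t=\lfloor1+t_\star\rfloor$ proves the bound on $U_\epsilon$.

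A round lasts at most $\sum_{l\le t}\max_i\tau_{i,l}^u+\tau_g^u$, which has mean at most $\rho(ct+c_g)$. With probability at least $\frac34$, the $U$ rounds thus take time at most
\begin{align}\label{eq:time}
4\rho U(ct+c_g)\lesssim\rho^2R\,\big(ct+cB+c_g+c_gB/t\big).
\end{align}
For $t=S_\star/c$, we have $ct\le c+c_g$ and $c_gB/t\le2c_gB/(1+t_\star)+2cB$. The two events hold together with probability at least $\frac12$, which proves the bound on $T_\epsilon$.

\noindent\textbf{Corollary~\ref{cor:exp}.} For $\gamma=1$ and small $\epsilon$, we have $1\le t_\star\le B$, so $U_\epsilon\asymp RB/t_\star$. If $\zeta=0$, then $t_\star\asymp(B/M)^{1/3}$, which has order $\epsilon^{-2/3}$. If $\zeta>0$, then eventually $t_\star=(B\epsilon/\zeta)^{1/2}$, which has order $\epsilon^{-1/2}$. This gives the two formulas.

The preceding proof makes the average of $\E\|\nabla f(x^u)\|^2$ less than $\epsilon^2/4$ once $U$ is a large enough multiple of $RB/t_\star$. By Theorem~\ref{thm:lower}, every policy has a problem on which this average is at least $3\epsilon^2/4$ when $U$ is a small enough multiple. Solving for $\epsilon$ gives the rates, and substituting in $t_\star$ gives the sync times.

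\noindent\textbf{Corollary~\ref{cor:design}.} For (a), both $S=0$ and $S=c$ give $t_i^u=1$. By \eqref{eq:Pbounds} and \eqref{eq:time} with $t=1$, we get $T_\epsilon^0\asymp R(1+B)(c+c_g)$. For $\gamma=1$ we have $t_\star\le1+B$, so \eqref{eq:complexity} becomes $T_\epsilon\asymp R(1+B)(c+c_g/(1+t_\star))$. Dividing gives (a).

For the upper bound in (b), apply the proof of Corollary~\ref{cor:main} to the largest group alone, with $t=1$ and no global delay. Its global models are then the LPS iterates of one sufficiently long round of the original system. Since $\zeta=0$, that group's loss has gradient $\nabla f$. The time needed is $\lesssim\rho^2cR(1+B/\bar p)\le\rho^2cR(1+MB)$.

For the lower bound in (b), use Theorem~\ref{thm:lower} as before, and suppose that an $\epsilon$-stationary model appears on $\mathcal{E}$. If the rounds completed by then violate \eqref{eq:budget}, they take time at least of order $T_\epsilon$, as shown above. Otherwise the model is some $x_i^{u,l}$ with $l>c_0R(1+B/p_i)$. Reaching it takes time at least $cl\ge c_0cR(1+MB/\rho)$. \hfill$\blacksquare$

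\end{document}
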